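\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\allowdisplaybreaks

\begin{document}
\title{Optimal-Order Cumulant, Concentration and Moderate Deviation Bounds for Quantum U-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the error of a quantum U-statistic of order $k$ measured on $n$ copies of an unknown state. Existing exponential bounds for general kernels correspond to an effective sample size of $n/k^2$. We show that the correct value is $n/k$, by bounding every cumulant of the outcome in terms of $k/n$, the spectral half-width $M$ of the kernel, and the Cram\'er--Rao variance $V$. In particular, with probability at least $1-2e^{-t}$ the error is at most $\sqrt{2Vt/n}+CMkt/n$, where $C$ is universal. We also obtain a Berry--Esseen bound, a Cram\'er-type estimate of the relative error of the Gaussian tail, and a moderate deviation principle throughout the range $\sqrt{V/n}\ll\varepsilon\ll V/(kM)$, all uniformly in the order, the dimension and the state. The dependence on $k/n$ is optimal. We show by an example that Hoeffding's averaging argument, which gives the scale $n/k$ classically, fails for noncommuting kernels. As an application, we estimate $\Tr[\cB\rho],\dots,\Tr[\cB\rho^k]$ simultaneously from $O(k\|\cB\|^2/\varepsilon^2)$ copies, removing a factor $\log k$ from the bound of Chen, Wang, Yu and Zhang and matching their lower bound.
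\end{abstract}

\section{Introduction}

Many quantities of interest in quantum information, among them purities, higher moments and several $\chi^2$-divergences, are polynomials in an unknown state $\rho$ on a finite-dimensional Hilbert space $\cH$. A real polynomial of degree at most $k$ can be written as
\[
f(\rho)=\Tr[O\rho^{\otimes k}]
\]
for a permutation-invariant observable $O$ on $\cH^{\otimes k}$, called its kernel. Given $n\ge k$ copies of $\rho$, one estimates $f(\rho)$ by the outcome $Z$ of measuring the quantum U-statistic
\[
U_{n,k}=\binom nk^{-1}\sum_{S\subseteq[n],\,|S|=k}O^{(S)},
\]
where $O^{(S)}$ acts on the copies in $S$. These observables were introduced by Gu\c{t}\u{a} and Butucea \cite{GB}, who found their limit laws for fixed $k$. Throughout, we write
\[
V:=\Var_\rho\big(\nabla f(\rho)\big),\qquad
M:=\tfrac12\big(\lambda_{\max}(O)-\lambda_{\min}(O)\big)\le\|O\|,
\]
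and we assume $M>0$. The letters $c$ and $C$, when used for constants, denote positive universal constants that may change from line to line.

Dasgupta, Warsi and Chatterjee \cite{DWC} showed that $U_{n,k}$ is the only unbiased permutation-invariant observable for $f$, and that $n\Var(Z)$ tends to the quantum Cram\'er--Rao bound, which equals $V$ at full-rank states. They further proved the finite-sample inequality \cite[Corollary 8]{DWC}
\begin{equation}\label{eq:dwc}
\Pr\big(|Z-f(\rho)|\ge\varepsilon\big)\le2\exp\left(-\frac{n\varepsilon^2}{2n\Var(Z)+4k^2\sqrt{8e^3\|O\|^3\varepsilon}+8ek^2\|O\|\varepsilon}\right),
\end{equation}
and a moderate deviation principle (MDP) with exponent $n\varepsilon^2/(2V)$ for a fixed kernel and a fixed state with $V>0$ \cite[Theorems 4 and 5]{DWC}.

Inequality \eqref{eq:dwc} carries no information once $k$ exceeds $\sqrt n$, although the variance of $Z$ is small whenever $k=o(n)$. Even for fixed $k$, its exponent at a state with $V=0$ is only of order $n\varepsilon^{3/2}$, whereas classical degenerate U-statistics achieve $n\varepsilon$. We remove both losses, and we show that the resulting dependence on $k/n$ cannot be improved.

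\subsection{Cumulants at the Scale $k/n$}

Our main result, Theorem \ref{thm:cum}, states that the cumulants of $Z$ satisfy
\begin{equation}\label{eq:introcum}
|\kappa_j(Z)|\le\frac{j!}{2}\left(\frac Vn+L^2\right)L^{j-2},\qquad L=\frac{500Mk}{n},
\end{equation}
for all $j\ge2$ and all $1\le k\le n$. A mean of $n/k$ independent bounded variables obeys a bound of this form. The theorem also allows non-identical copies, a different kernel on each subset, and any sufficiently spread-out weights on the subsets.

The closest earlier bound is $|\kappa_j(Z)|\le2^{2j-1}j^{j-2}\|O\|^j(k^2/n)^{j-1}$, from \cite[Lemma 15]{DWC}. It is obtained by counting families of overlapping subsets. The same is true of the concentration inequalities of Anshu \cite{Anshu} and of De Palma and Pastorello \cite{DP}, of the cluster expansions used for product states in \cite{WA,CBGAS}, and of the classical dependency graph method \cite{FMN}. Two random $k$-subsets overlap with probability of order $\min\{1,k^2/n\}$, so this count leads to the scale $k^2/n$. For instance, \cite[Theorem 3.2]{DP} bounds the tail of $Z$ by $\exp(-(n/k^2)F(\varepsilon/2\|O\|))$ for an explicit function $F$.

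We use in addition the fact that a bounded kernel cannot depend strongly on most of its $k$ arguments. We write each cumulant as a sum of products of operators in which the summation over copies has already been performed. Orthogonality then saves a factor of order $1/k$ for each shared copy.

\subsection{Concentration and Moderate Deviations}

From \eqref{eq:introcum} we deduce the Bernstein inequality
\begin{equation}\label{eq:introbern}
\Pr\big(|Z-f(\rho)|\ge\varepsilon\big)\le2\exp\left(-\frac{n\varepsilon^2}{2V+3000\,kM\varepsilon}\right).
\end{equation}
Compared with \eqref{eq:dwc}, the term in $\sqrt\varepsilon$ has disappeared, $k^2$ has become $k$, and the variance term is the Cram\'er--Rao bound itself. We also show that the accuracy of the Gaussian approximation is governed by the single parameter
\[
\Delta:=\frac{\sqrt{nV}}{kM}.
\]
The Kolmogorov distance is $O(1/\Delta)$, the relative error of the tail vanishes up to $o(\Delta^{1/3})$ standard deviations, and the MDP holds up to $o(\Delta)$ standard deviations. When $V$ is of its largest possible order $kM^2$, these statements cover all $k=o(n)$.

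\subsection{Failure of the Classical Averaging Argument}

For classical U-statistics, the effective sample size $n/k$ is due to Hoeffding \cite{Hoeffding}. He wrote the statistic as an average of means over disjoint blocks and applied Jensen's inequality. Bernstein-type bounds with the asymptotic variance were developed by Arcones \cite{Arcones}, Maurer \cite{Maurer} and Minsker \cite{Minsker}.

For operators, the averaging step remains valid for the variance because the square is operator convex, and it is used in this way in \cite{BOW,CWYZ}. The exponential is not operator convex. We show that the conclusion of Hoeffding's argument is in fact false for quantum kernels: there is an average of block means for which it predicts a tail of at most $e^{-\sqrt n/8}$, while the true tail is at least of order $1/n$. A proof of \eqref{eq:introbern} must therefore use more about the subsets than the classical proof does.

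\subsection{Simultaneous Estimation of Moments}

Chen, Wang, Yu and Zhang \cite{CWYZ} estimate all of $\Tr[\cB\rho],\dots,\Tr[\cB\rho^k]$, for an observable with $\|\cB\|=1$, from $O(k\log k/\varepsilon^2)$ copies. They prove that $\Omega(k/\varepsilon^2)$ copies are needed. By applying \eqref{eq:introbern} to differences of their estimators, we close this gap.

Section \ref{sec:spread} introduces spread averages and proves the basic norm estimate. Section \ref{sec:cum} proves the cumulant bound, and Section \ref{sec:conc} derives the tail bounds and limit theorems. Section \ref{sec:sharp} contains the examples, and Section \ref{sec:app} the applications. Two elementary computations are placed in the appendices.

\section{Spread Averages and Their Vertex Operators}\label{sec:spread}

\subsection{Spread Averages and Hoeffding Components}

We need only one property of the uniform distribution on $k$-subsets. Its name comes from probabilistic combinatorics, see \cite{FKNP}.

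\begin{definition}[Spread Average]
Let $0<\eta\le1$. A probability measure $\mu$ on the subsets of $[n]$ is \emph{$\eta$-spread} if $\mu\{S:A\subseteq S\}\le\eta^{|A|}$ for all $A\subseteq[n]$. An \emph{$(\eta,M)$-spread average} is an observable
\[
W=\sum_S\mu(S)\,h_S
\]
on $\cH^{\otimes n}$, where $\mu$ is $\eta$-spread and each $h_S$ is self-adjoint, acts only on the sites in $S$, and satisfies $\|h_S\|\le M$.
\end{definition}

Fix a product state $\rho_1\otimes\dots\otimes\rho_n$, and let $Z$ be the outcome of measuring $W$. Let $\mathsf E_s$ be the linear map that replaces the tensor factor $x$ at site $s$ by $\Tr[\rho_sx]\,\I$. It is a contraction in operator norm. For $A\subseteq[n]$ and an operator $X$ on $\cH^{\otimes n}$, put
\[
\mathsf D_A:=\prod_{s\in A}(\mathrm{id}-\mathsf E_s),\qquad X_A:=\mathsf D_A\prod_{s\notin A}\mathsf E_s\,X .
\]
The operator $X_A$ is the Hoeffding component of $X$ \cite{GB}, and we regard it as acting on the sites in $A$. The first-order variance is
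\[
\sigma^2:=\sum_{s=1}^n\Tr\big[\rho_sW_{\{s\}}^2\big].
\]

After subtracting from $O$ the midpoint of its spectrum, $U_{n,k}$ is a $(k/n,M)$-spread average. Indeed, a uniform $k$-subset contains a given set of size $a\le k$ with probability $\prod_{i<a}\frac{k-i}{n-i}\le(k/n)^a$. Let
\[
O_r:=\Tr_{r+1,\dots,k}\big[O(\I^{\otimes r}\otimes\rho^{\otimes(k-r)})\big]
\]
be the marginal kernels. Differentiating $f$ along traceless directions shows that $kO_1-\nabla f(\rho)$ is a multiple of $\I$, as in \cite[Lemma 3]{DWC}. Since $(U_{n,k})_{\{s\}}=\frac kn(O_1-f(\rho)\I)$, for U-statistics we have
\begin{equation}\label{eq:dict}
\eta=\frac kn,\qquad\sigma^2=\frac Vn .
\end{equation}
U-statistics that take $k_l$ out of $n_l$ copies of the $l$-th of several states are spread averages as well, with $\eta=\max_lk_l/n_l$.

Purifying each $\rho_s$ and conjugating by single-site unitaries changes neither the law of $Z$, nor $\eta$, $M$, $\sigma$, nor which components $W_A$ vanish. In the proofs of Sections \ref{sec:spread}--\ref{sec:conc} we therefore assume that $\rho_s=|\Omega\rangle\langle\Omega|$ for all $s$, and we write $\Pi:=\I-|\Omega\rangle\langle\Omega|$. We start with a standard variance computation.

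\begin{lemma}[Variance of a Spread Average]\label{lem:var}
We have $\sigma^2\le M^2\eta$ and $\sigma^2\le\Var(Z)\le\sigma^2+M^2\eta^2$.
\end{lemma}

\begin{proof}
Let $\Pi_A$ be the projector equal to $\Pi$ on the sites of $A$ and to $|\Omega\rangle\langle\Omega|$ elsewhere. These projectors sum to the identity, and $X_A\Omega^{\otimes n}=\Pi_AX\Omega^{\otimes n}$. Hence $\Var(Z)=\sum_{A\ne\emptyset}\|\Pi_AW\Omega^{\otimes n}\|^2$, and the singletons contribute $\sigma^2$. Since $\Pi_Ah_S\Omega^{\otimes n}=0$ unless $A\subseteq S$, the Cauchy--Schwarz inequality gives
\[
\|\Pi_AW\Omega^{\otimes n}\|^2\le\eta^{|A|}\sum_S\mu(S)\|\Pi_Ah_S\Omega^{\otimes n}\|^2 .
\]
Sum this over $|A|=1$ and over $|A|\ge2$, using $\sum_A\|\Pi_Ah_S\Omega^{\otimes n}\|^2\le M^2$.
\end{proof}

\subsection{Vertex Operators}

For distinct sites $s_1,\dots,s_d$, let $W[s_1,\dots,s_d]$ be $W_{\{s_1,\dots,s_d\}}$, viewed as an operator on $\cH^{\otimes d}$ with its factors in the listed order. Set $W[s_1,\dots,s_d]=0$ if two sites coincide. Let $\cK:=\mathbb C^n\otimes\cH$, whose first factor records the name of a site. For integers $a,b,c\ge0$ with $a+b+c\ge1$, define $T_{a,b,c}:\cK^{\otimes(b+c)}\to\cK^{\otimes(a+c)}$ by
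\[
T_{a,b,c}:=\sum_{u\in[n]^a,\,v\in[n]^b,\,w\in[n]^c}|u,w\rangle\langle v,w|\otimes
\big(\I^{\otimes a}\otimes\langle\Omega|^{\otimes b}\otimes\I^{\otimes c}\big)\,W[u,v,w]\,\big(|\Omega\rangle^{\otimes a}\otimes\I^{\otimes(b+c)}\big).
\]
In the language of quantum probability \cite{Meyer}, this operator creates $a$ sites, annihilates $b$ sites and conserves $c$ sites. The next lemma is the source of the gain over the counting of overlaps. Its proof uses a random bipartition, a device from decoupling theory \cite{dlPG}.

\begin{lemma}[Norm of the Vertex Operators]\label{lem:vertex}
We have $\|T_{1,0,0}\|=\|T_{0,1,0}\|=\sigma$, and in general
\[
\|T_{a,b,c}\|\le M\sqrt{a!\,b!}\;(2\eta)^{c+(a+b)/2}.
\]
\end{lemma}

\begin{proof}
The operator $T_{1,0,0}$ is the vector $\sum_s|s\rangle\otimes W_{\{s\}}\Omega$, and $T_{0,1,0}$ is its adjoint. This proves the first claim.

The operator $T_{a,b,c}$ is block diagonal in $w$. Fix $w$ with distinct entries, let $R$ be its set of entries, and let $T$ be the corresponding block. Take unit vectors $\phi=(\phi_u)_u$ and $\psi=(\psi_v)_v$, with $\phi_u\in\cH^{\otimes(a+c)}$ and $\psi_v\in\cH^{\otimes(b+c)}$.

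For $u$ with distinct entries outside $R$, define $\hat\phi_u\in\cH^{\otimes n}$ by placing $\phi_u$ on the sites $(u,w)$, applying $\Pi$ at each site of $u$, and placing $\Omega$ on all other sites. For an $a$-subset $P\subseteq[n]\setminus R$, let $\hat\phi_P$ be the sum of $\hat\phi_u$ over the $a!$ orderings $u$ of $P$. Define $\hat\psi_v$ and $\hat\psi_Q$ in the same way. The vectors $\hat\phi_P$ are mutually orthogonal, as are the vectors $\hat\psi_Q$, and
\begin{equation}\label{eq:orth}
\sum_P\|\hat\phi_P\|^2\le a!,\qquad\sum_Q\|\hat\psi_Q\|^2\le b!.
\end{equation}

For a single-site operator $x$, the centred operator $\bar x=x-\langle\Omega,x\Omega\rangle\I$ satisfies $\bar x|\Omega\rangle=\Pi x|\Omega\rangle$ and $\langle\Omega|\bar x=\langle\Omega|x\Pi$. It follows, first for tensor products in place of $W$ and then by linearity, that
\[
\langle\phi,T\psi\rangle=\sum_{P\cap Q=\emptyset}\langle\hat\phi_P,(\mathsf D_RW)\hat\psi_Q\rangle .
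\]
For disjoint $P$ and $Q$, the term $\langle\hat\phi_P,(\mathsf D_Rh_S)\hat\psi_Q\rangle$ vanishes unless $P\cup Q\cup R\subseteq S$. Let $S\sim\mu$, and let $\Xi$ be an independent uniformly random subset of $[n]$. The event that $P\subseteq\Xi$ and $Q\cap\Xi=\emptyset$ has probability $2^{-a-b}$ if $P\cap Q=\emptyset$, and probability $0$ otherwise. Therefore
\begin{equation}\label{eq:decouple}
\langle\phi,T\psi\rangle=2^{a+b}\,\E\bigg[\mathbf 1_{R\subseteq S}\Big\langle\sum_{P\subseteq S\cap\Xi}\hat\phi_P,\;(\mathsf D_Rh_S)\sum_{Q\subseteq S\setminus\Xi}\hat\psi_Q\Big\rangle\bigg].
\end{equation}
By orthogonality, the spread property and \eqref{eq:orth},
\[
\E\bigg[\mathbf 1_{R\subseteq S}\Big\|\sum_{P\subseteq S\cap\Xi}\hat\phi_P\Big\|^2\bigg]
=2^{-a}\sum_P\mu\{S:P\cup R\subseteq S\}\,\|\hat\phi_P\|^2\le2^{-a}\eta^{a+c}a!,
\]
and the corresponding quantity for $\psi$ is at most $2^{-b}\eta^{b+c}b!$. Since $\|\mathsf D_Rh_S\|\le2^cM$, the Cauchy--Schwarz inequality in \eqref{eq:decouple} gives the second claim.
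\end{proof}

\section{Cumulant Bounds at the Optimal Scale}\label{sec:cum}

\subsection{Diagram Expansion}

A \emph{diagram} on $[j]$ is an ordered list $G=(B_1,\dots,B_m)$, $m\ge1$, of subsets of $[j]$ with at least two elements each. We call these subsets edges, and we allow repetitions. The diagram is \emph{connected} if its bipartite incidence graph, on the $j$ vertices and the $m$ edges, is connected.

For $i\in[j]$, let $a_i$ be the number of edges with maximum $i$, let $b_i$ be the number with minimum $i$, and let $c_i$ be the number of other edges containing $i$. The degree of $i$ is $d_i=a_i+b_i+c_i$, and the length of $G$ is
\begin{equation}\label{eq:length}
\ell(G):=\sum_{e=1}^m(|B_e|-1)=\sum_{i=1}^j\Big(c_i+\frac{a_i+b_i}2\Big).
\end{equation}
Let $\mathfrak P(B)$ be the set of partitions of $B$, and let $\mathfrak P_2(B)$ be the set of those without singletons. Put
\[
\nu(\tau):=(-1)^{|\tau|-1}(|\tau|-1)!,\qquad\gamma_p:=\sum_{\tau\in\mathfrak P_2([p])}|\nu(\tau)| .
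\]
The first two steps of the next proof are the Leonov--Shiryaev expansion \cite{LS}, which applies unchanged to ordered moments of operators (see also \cite{Lehner}). The third step brings in the vertex operators.

\begin{lemma}[Diagram Bound]\label{lem:diagram}
For $j\ge2$,
\[
|\kappa_j(Z)|\le\sum_{G\text{ connected}}\frac1{m!}\prod_{e=1}^m\gamma_{|B_e|}\prod_{i=1}^j\|T_{a_i,b_i,c_i}\| .
\]
Moreover, $|\E(Z-\E Z)^j|$ is bounded by the same sum taken over all diagrams with $d_i\ge1$ for every $i$.
\end{lemma}

\begin{proof}
Subtracting a scalar from $W$ does not change $W_A$ for $A\ne\emptyset$, so we assume $\E Z=0$.

\emph{Step 1: one site.} For operators $x_1,\dots,x_j$ on $\cH$ and nonempty $B\subseteq[j]$, put
\[
\omega(B):=\Big\langle\Omega,\prod_{i\in B}x_i\,\Omega\Big\rangle,\qquad
\kappa(B):=\sum_{\tau\in\mathfrak P(B)}\nu(\tau)\prod_{I\in\tau}\omega(I),
\]
where indices increase from left to right in all operator products. By M\"obius inversion, the $\kappa(B)$ are the unique numbers satisfying
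\begin{equation}\label{eq:mc}
\omega(B)=\sum_{\tau\in\mathfrak P(B)}\prod_{I\in\tau}\kappa(I)\quad\text{for all nonempty }B.
\end{equation}
Adding $\lambda\I$ to $x_i$ adds $\lambda\,\omega(B\setminus\{i\})$ to $\omega(B)$ when $i\in B$, where $\omega(\emptyset)=1$. The same change occurs on the right of \eqref{eq:mc} if we add $\lambda$ to $\kappa(\{i\})$ and leave all other $\kappa(I)$ fixed. Thus, for $|B|\ge2$, we may centre all the operators, and
\begin{equation}\label{eq:centred}
\kappa(B)=\sum_{\tau\in\mathfrak P_2(B)}\nu(\tau)\prod_{I\in\tau}\Big\langle\Omega,\prod_{i\in I}\bar x_i\,\Omega\Big\rangle .
\end{equation}

\emph{Step 2: $n$ sites.} For operators $X_1,\dots,X_j$ on $\cH^{\otimes n}$, define $\omega_X$ and $\kappa_X$ in the same way, using $\Omega^{\otimes n}$. Suppose first that $X_i=\bigotimes_sx_{i,s}$, and let $\kappa_s$ be the cumulants of $x_{1,s},\dots,x_{j,s}$. Multiplying \eqref{eq:mc} over the sites gives
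\[
\omega_X(B)=\sum_{\pi_1,\dots,\pi_n\in\mathfrak P(B)}\ \prod_{s=1}^n\prod_{I\in\pi_s}\kappa_s(I).
\]
Group the terms by the join $\pi_1\vee\dots\vee\pi_n$. The sum with a given join factorizes over the blocks of that join. By uniqueness in \eqref{eq:mc}, $\kappa_X([j])$ is the part of the sum for $B=[j]$ in which the join has a single block.

List the pairs $(I,s)$ with $I\in\pi_s$ and $|I|\ge2$ as $(B_1,s_1),\dots,(B_m,s_m)$, in any of the $m!$ possible orders. This gives a diagram $G$ and labels $\mathbf s\in[n]^m$ such that edges through a common vertex have distinct labels. Every such labelled diagram arises exactly once, and the join has a single block exactly when $G$ is connected.

Expand each $\kappa_{s_e}(B_e)$ by \eqref{eq:centred}, with a partition $\tau_e\in\mathfrak P_2(B_e)$. Take one register, a copy of $\cH$, for each pair $(e,I)$ with $I\in\tau_e$, and let $\boldsymbol\Omega$ be the vector with $\Omega$ in every register. Let $Y_i(\mathbf s)$ be the component $(X_i)_{A_i}$, where $A_i=\{s_e:i\in B_e\}$, with its factor $s_e$ acting on the register $(e,I)$ for which $i\in I$. Put $Y_i(\mathbf s)=0$ if two edges through $i$ have equal labels. The singleton blocks contribute the factors $\langle\Omega,x_{i,s}\Omega\rangle$ with $s\notin A_i$, and these are exactly the scalar factors in $(X_i)_{A_i}$. Hence
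\begin{equation}\label{eq:expansion}
\kappa_X([j])=\sum_{G\text{ connected}}\frac1{m!}\sum_{\tau_1,\dots,\tau_m}\prod_e\nu(\tau_e)\sum_{\mathbf s\in[n]^m}\big\langle\boldsymbol\Omega,Y_1(\mathbf s)\cdots Y_j(\mathbf s)\boldsymbol\Omega\big\rangle .
\end{equation}
Only finitely many terms are nonzero. Both sides are multilinear, so \eqref{eq:expansion} holds for arbitrary $X_i$. We now take $X_1=\dots=X_j=W$, which gives $\kappa_X([j])=\kappa_j(Z)$. Dropping the connectedness condition gives $\E Z^j$ instead. In that sum, a vertex of degree zero contributes the factor $W_\emptyset=0$.

\emph{Step 3: summation over the labels.} Fix $G$ with all $d_i\ge1$, and fix $\tau_1,\dots,\tau_m$. Let $\mathcal L_e:=\mathbb C^n\otimes\cH^{\otimes|\tau_e|}$ hold the label and the registers of edge $e$. For $0\le i\le j$, let $\mathcal F_i$ be the tensor product of the spaces $\mathcal L_e$ with $\min B_e\le i<\max B_e$. In particular $\mathcal F_0=\mathcal F_j=\mathbb C$.

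The operator $Y_i(\mathbf s)$ depends only on the labels of the edges through $i$, and it acts only on their registers. Define $T_i:\mathcal F_i\to\mathcal F_{i-1}$ as the sum, over these labels, of the following composition:
\begin{enumerate}
\item adjoin $|s_e\rangle\otimes|\Omega\rangle^{\otimes|\tau_e|}$ for each edge with $\max B_e=i$;
\item apply $Y_i(\mathbf s)$, and apply $|s_e\rangle\langle s_e|$ for each edge that contains $i$ and has $\min B_e<i<\max B_e$;
\item contract with $\langle s_e|\otimes\langle\Omega|^{\otimes|\tau_e|}$ for each edge with $\min B_e=i$.
\end{enumerate}
The factor $\mathbb C^n$ of $\mathcal L_e$ forces all vertices of $B_e$ to use the same label. No $Y_i$ with $i>\max B_e$ or $i<\min B_e$ touches the registers of $e$. The innermost sum in \eqref{eq:expansion} is therefore the scalar $T_1T_2\cdots T_j$.

Up to a reordering of factors, $T_i$ is the tensor product of $T_{a_i,b_i,c_i}$ with identities, kets $|\Omega\rangle$ and bras $\langle\Omega|$. So $|T_1\cdots T_j|\le\prod_i\|T_{a_i,b_i,c_i}\|$. Summing over the partitions $\tau_e$ proves both claims.
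\end{proof}

\subsection{Counting Diagrams}

We use two combinatorial facts. The first is a bound on the total weight of all diagrams, connected or not.

\begin{lemma}[Total Weight of Diagrams]\label{lem:count}
Let $\mathrm{wt}(G):=\frac1{m!}\prod_e\gamma_{|B_e|}\prod_i\sqrt{a_i!\,b_i!}$. Summing over all diagrams on $[j]$, we have
\[
\sum_G\mathrm{wt}(G)\,(4j)^{-\ell(G)}\le(8/5)^j .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:count}.
\end{proof}

\begin{lemma}[Shortest Connected Diagrams]\label{lem:tree}
A connected diagram has $\ell(G)\ge j-1$. If equality holds, then at least two vertices have $(a_i,b_i,c_i)\in\{(1,0,0),(0,1,0)\}$.
\end{lemma}

\begin{proof}
The incidence graph has $j+m$ nodes and $\sum_id_i=\ell(G)+m$ links, which gives the inequality. In the case of equality, $\sum_i(d_i-1)=m-1$, and so $\sum_{i:\,d_i\ge2}d_i\le2m-2$. Since $\sum_i(a_i+b_i)=2m$, the vertices of degree one contribute at least $2$ to the last sum.
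\end{proof}

\subsection{The Cumulant Theorem}

These lemmas control the cumulants up to order about $1/\eta$. Because $Z$ is bounded, the Schwarz lemma then controls all the remaining ones.

\begin{theorem}[Variance-Sensitive Cumulant Bound]\label{thm:cum}
Let $Z$ be the outcome of measuring an $(\eta,M)$-spread average in a product state, and let $L:=500M\eta$. Then
\[
|\kappa_j(Z)|\le\frac{j!}2\,(\sigma^2+L^2)\,L^{j-2}\qquad\text{for every }j\ge2 .
\]
In particular, every quantum U-statistic satisfies \eqref{eq:introcum}.
\end{theorem}

\begin{proof}
By scaling, assume $M=1$. Then $|Z-\E Z|\le2$ and $\Var(Z)\le1$. The case $j=2$ follows from Lemma \ref{lem:var}. Let $F(z):=\E e^{z(Z-\E Z)}$, which is an entire function.

Suppose first that $\eta\ge1/250$, so that $L\ge2$. For $|z|\le1/2$,
\[
|F(z)-1|\le\sum_{j\ge2}\frac{2^{j-2}|z|^j}{j!}\le\frac{e-2}4<\frac14 .
\]
Thus $\log F$ is analytic and bounded by $1/2$ on this disc. Cauchy's estimate gives $|\kappa_j|/j!\le2^j/2\le L^j/2$. From now on, assume $\eta<1/250$, and let $J:=\lfloor1/(8\eta)\rfloor$.

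\emph{Orders $3\le j\le J$.} Put $x:=8\eta j\le1$. By Lemma \ref{lem:vertex} and \eqref{eq:length}, a diagram $G$ contributes at most
\begin{equation}\label{eq:contribution}
\mathrm{wt}(G)\,(2\eta)^{\ell(G)}=\mathrm{wt}(G)\,(4j)^{-\ell(G)}\,x^{\ell(G)}
\end{equation}
to the sum in Lemma \ref{lem:diagram}. If $\ell(G)\ge j$, then $x^{\ell(G)}\le x^j$. If $\ell(G)=j-1$, we use the exact norm $\sigma$ in place of the bound $\sqrt{2\eta}$ at two vertices given by Lemma \ref{lem:tree}. This multiplies \eqref{eq:contribution} by $\sigma^2/(2\eta)$. Lemma \ref{lem:count} now yields
\[
|\kappa_j|\le\Big(\frac85\Big)^j\Big(\frac{\sigma^2}{2\eta}x^{j-1}+x^j\Big)=\Big(\frac{64\eta j}5\Big)^j\Big(\frac{\sigma^2}{16\eta^2j}+1\Big).
\]
For $j\ge3$ we have $j^j\le e^jj!/\sqrt{2\pi j}\le e^jj!/4$. Also $64e/5<35$ and $35^2/(64j)<7$. Hence
\begin{equation}\label{eq:low}
\frac{|\kappa_j|}{j!}\le7\sigma^2(35\eta)^{j-2}+\frac14(35\eta)^j .
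\end{equation}
Since $14\cdot35<500$, this proves the theorem for $3\le j\le J$. By Lemma \ref{lem:var}, \eqref{eq:low} also holds for $j=2$.

\emph{Orders $j>J$.} Let $K(z):=\sum_{j=2}^J\kappa_jz^j/j!$ and $R_0:=1/(70\eta)$. For $|z|\le R_0$, inequality \eqref{eq:low} and the bound $\sigma^2\le\eta$ give
\[
|K(z)|\le14\sigma^2R_0^2+\frac18\le\frac1{350\eta}+\frac1{2000\eta}.
\]
On the same disc, $|F(z)|\le e^{2R_0}=e^{1/(35\eta)}$. The entire function $\Theta:=Fe^{-K}-1$ therefore satisfies $|\Theta(z)|\le2e^{1/(30\eta)}$ for $|z|\le R_0$. It vanishes at the origin to order at least $J+1>1/(8\eta)$. By the Schwarz lemma, for $|z|\le R_0/2$,
\[
|\Theta(z)|\le2e^{1/(30\eta)}\,2^{-1/(8\eta)}\le2e^{-1/(20\eta)}<\frac14 .
\]
So $\log(1+\Theta)$ is analytic and bounded by $1/2$ on this smaller disc. Near the origin it equals $\log F-K$. Cauchy's estimate gives $|\kappa_j|/j!\le\frac12(140\eta)^j\le L^j/2$ for $j>J$.

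The statement for U-statistics follows from \eqref{eq:dict}.
\end{proof}

\section{Concentration Bounds and the Uniform MDP}\label{sec:conc}

We state the results of this section for U-statistics. The proofs apply to every spread average, with $\eta$ in place of $k/n$ and $\sigma^2$ in place of $V/n$.

\subsection{Bernstein Inequality with the Cram\'er--Rao Variance}

\begin{theorem}[Bernstein Inequality]\label{thm:bern}
For every state, every kernel, all $1\le k\le n$ and all $t>0$,
\[
\Pr\left(|Z-f(\rho)|\ge\sqrt{\frac{2Vt}n}+\frac{1500\,Mkt}n\right)\le2e^{-t}.
\]
Consequently \eqref{eq:introbern} holds, and the error is below $\varepsilon$ with probability at least $1-\delta$ whenever
\[
n\ge\left(\frac{2V}{\varepsilon^2}+\frac{3000\,kM}{\varepsilon}\right)\log\frac2\delta .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:cum}, the cumulant series converges for $|z|<1/L$. Its exponential equals $\E e^{z(Z-f(\rho))}$ there, by the identity theorem. For real $z$ in this range,
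\[
\log\E e^{z(Z-f(\rho))}\le\frac{(\sigma^2+L^2)z^2}{2(1-L|z|)}.
\]
The Chernoff bound for such sub-gamma variables \cite[Section 2.4]{BLM} gives
\[
\Pr\Big(\pm(Z-f(\rho))\ge\sqrt{2(\sigma^2+L^2)t}+Lt\Big)\le e^{-t}.
\]
The claim is trivial for $t\le1/2$. For $t>1/2$ we have $\sqrt{2t}\le2t$, so the threshold is at most $\sigma\sqrt{2t}+3Lt$. Finally, $\varepsilon=\sigma\sqrt{2t}+3Lt$ implies $t\ge\varepsilon^2/(2\sigma^2+6L\varepsilon)$, which gives \eqref{eq:introbern}.
\end{proof}

Lemma \ref{lem:var} gives $V\le kM^2$, and $|Z-f(\rho)|\le2M$ always holds. So \eqref{eq:introbern} contains the state-independent Hoeffding-type bound
\begin{equation}\label{eq:hoeff}
\Pr\big(|Z-f(\rho)|\ge\varepsilon\big)\le2\exp\Big(-\frac{c\,n\varepsilon^2}{kM^2}\Big).
\end{equation}

\begin{remark}[Comparison with {\cite[Corollary 8]{DWC}}]
At confidence level $1-2e^{-t}$, the correction to the Gaussian term in \eqref{eq:dwc} is at least of order $\|O\|(k^2t/n)^{2/3}$. Theorem \ref{thm:bern} reduces it to order $Mkt/n$. This improves the power of $n$ as well as the dependence on $k$. Our numerical constant is larger, however, so \eqref{eq:dwc} can give the smaller number when $k$ is small and $n/t$ is moderate.
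\end{remark}

\subsection{Higher-Order Degeneracy}

When $V=0$, Theorem \ref{thm:bern} gives an error of order $Mkt/n$. If further marginal kernels are trivial, the error is smaller still. The power $r/2$ below is the one known for classical degenerate U-statistics of fixed order \cite{AG}.

\begin{theorem}[Degenerate Kernels]\label{thm:deg}
Let $2\le r\le k$, and suppose that the marginal kernel $O_{r-1}$ at $\rho$ is a multiple of the identity. Then, for all $t\ge1$,
\[
\Pr\left(|Z-f(\rho)|\ge5M\Big(\frac{24kt}n\Big)^{r/2}\right)\le e^{-t}.
\]
\end{theorem}

\begin{proof}
Take $M=1$. We may assume $24\eta t<1$, since otherwise the threshold exceeds $2$. Choose an even integer $j\in[t,3t]$, and put $x=8\eta j<1$. The hypothesis gives $W_A=0$ for $1\le|A|<r$. Only diagrams with all $d_i\ge r$ therefore contribute to the moment bound in Lemma \ref{lem:diagram}, and these satisfy $\ell(G)\ge\frac12\sum_id_i\ge rj/2$. By \eqref{eq:contribution} and Lemma \ref{lem:count},
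\[
\E(Z-f(\rho))^j\le(8/5)^jx^{rj/2}.
\]
Markov's inequality completes the proof, because $8e/5<5$.
\end{proof}

\subsection{Gaussian Approximation and Moderate Deviations}

Let $\bar\Phi$ be the upper tail of the standard normal law. We use the following result of Rudzkis, Saulis and Statulevi\v{c}ius \cite{RSS}, in the form given by D\"oring, Jansen and Schubert.

\begin{proposition}[{\cite[Theorem 2.1]{DJS}}]\label{prop:rss}
There are universal constants $c_0,C_0>0$ with the following property. Let $X$ have mean $0$ and variance $1$, and suppose that $|\kappa_j(X)|\le(j-2)!/D^{j-2}$ for all $j\ge3$. Then, for $0\le x\le c_0D$,
\[
\Pr(X\ge x)=e^{\Lambda}\,\bar\Phi(x)\,(1+\vartheta),\qquad
|\Lambda|\le\frac{C_0x^3}D,\quad|\vartheta|\le\frac{C_0(1+x)}D .
\]
\end{proposition}

\begin{theorem}[Cram\'er-Type and Berry--Esseen Bounds]\label{thm:cramer}
Suppose that $V>0$, and put $Y:=\sqrt{n/V}\,(Z-f(\rho))$ and $\Delta:=\sqrt{nV}/(kM)$. There are universal constants $c,C>0$ such that, for either sign,
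\begin{equation}\label{eq:ratio}
\left|\log\frac{\Pr(\pm Y\ge x)}{\bar\Phi(x)}\right|\le\frac{C(1+x^3)}\Delta\qquad\text{for }0\le x\le c\Delta-1 .
\end{equation}
Moreover, $\sup_{x\in\mathbb R}|\Pr(Y\ge x)-\bar\Phi(x)|\le C/\Delta$.
\end{theorem}

\begin{proof}
We take $c\le1/500$. Both claims are trivial if $c\Delta<1$, so we may assume $\Delta\ge1/c$. Then $L=500\sigma/\Delta\le\sigma$. Let $X:=\pm(Z-f(\rho))/\sqrt{\Var(Z)}$. Since $\Var(Z)\ge\sigma^2$ and $j(j-1)\le6^{j-2}$, Theorem \ref{thm:cum} gives
\[
|\kappa_j(X)|\le j!\,(500/\Delta)^{j-2}\le(j-2)!\,(3000/\Delta)^{j-2}\qquad(j\ge3).
\]
Apply Proposition \ref{prop:rss} with $D=\Delta/3000$. If $c$ is small enough, then $|\vartheta|\le1/2$ in the stated range, and \eqref{eq:ratio} follows with $X$ in place of $\pm Y$.

The event $\{\pm Y\ge x\}$ equals $\{X\ge x'\}$, where $x'=x\sigma/\sqrt{\Var(Z)}$. Lemma \ref{lem:var} gives $0\le x-x'\le x/(2\Delta^2)$. Since $|(\log\bar\Phi)'(y)|\le1+y$ for $y\ge0$, replacing $\bar\Phi(x')$ by $\bar\Phi(x)$ changes the logarithm by at most $x(1+x)/(2\Delta^2)$. This proves \eqref{eq:ratio}.

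Decrease $c$ so that $Cc\le1/4$. The right side $u$ of \eqref{eq:ratio} is then at most $(1+x^2)/4$. Hence, uniformly for $0\le x\le c\Delta-1$,
\[
|\Pr(\pm Y\ge x)-\bar\Phi(x)|\le ue^u\bar\Phi(x)=O(1/\Delta).
\]
For larger $x$, both tails are bounded by their values at $c\Delta-1$, which are $O(1/\Delta)$. Using both signs and the continuity of $\bar\Phi$, we obtain the bound for all real $x$.
\end{proof}

\begin{corollary}[Uniform MDP]\label{cor:mdp}
Let the Hilbert space, the state, the order $k\le n$ and the kernel depend arbitrarily on $n$, with $V>0$. Let $\varepsilon_n>0$ satisfy
\[
\frac{n\varepsilon_n^2}V\to\infty,\qquad\frac{kM\varepsilon_n}V\to0 .
\]
Then, for either sign,
\[
-\frac V{n\varepsilon_n^2}\log\Pr\big(\pm(Z-f(\rho))\ge\varepsilon_n\big)\to\frac12 .
\]
If also $nkM\varepsilon_n^3/V^2\to0$, then this probability equals $(1+o(1))\,\bar\Phi(\varepsilon_n\sqrt{n/V})$.
\end{corollary}

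\begin{proof}
Put $x=\varepsilon_n\sqrt{n/V}$. The hypotheses say that $x\to\infty$ and $x/\Delta\to0$, and the additional one says that $x^3/\Delta\to0$. Apply \eqref{eq:ratio}, together with $\log\bar\Phi(x)\sim-x^2/2$.
\end{proof}

\begin{remark}[Comparison with {\cite[Theorems 4 and 5]{DWC}}]
For a fixed state and kernel, the first part of Corollary \ref{cor:mdp} is the MDP of \cite{DWC}. One could also insert the cumulant bound of that paper into Proposition \ref{prop:rss}. This gives \eqref{eq:ratio} with $\Delta$ replaced by a quantity of order $\sqrt n\,V^{3/2}/(k^4M^3)$. Our $\Delta$ is larger by the factor $k^3M^2/V$, which is always at least $k^2$.
\end{remark}

\section{Optimality and the Role of Spread}\label{sec:sharp}

\subsection{Optimality of the Bounds}

Corollary \ref{cor:mdp} shows that the constant $2$ under the square root in Theorem \ref{thm:bern} cannot be lowered. A single family of qubit examples settles the other parameters.

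\begin{proposition}[Lower Bounds]\label{prop:sharp}
Let $1\le k\le n$, $O=\I-|0\rangle\langle0|^{\otimes k}$ and $\rho=\mathrm{diag}(1-p,p)$.
\begin{enumerate}
\item Let $l\in[1,n/k]$ be an integer, $p=l/(100n)$ and $t=6l$. Then
\[
\Pr\left(Z-f(\rho)\ge\sqrt{\frac{2Vt}n}+\frac{Mkt}{12n}\right)>2e^{-t}.
\]
\item Let $1/n\le p\le1/(4k)$. Then $\Delta^2\ge2np$, and $\Pr(Z-f(\rho)\le-\varepsilon)=0$ for every $\varepsilon>V/(kM)$. Moreover, $\sup_x|\Pr(Y\ge x)-\bar\Phi(x)|\ge c/\Delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $M=1/2$, $f(\rho)=1-(1-p)^k\le kp$ and $V=k^2p(1-p)^{2k-1}$. The outcome is $Z=1-\binom{n-N}k/\binom nk$, where $N$ is binomial with parameters $n$ and $p$.

For the first part, put $y=kl/n\le1$. On the event $N=l$ we have $Z\ge1-(1-l/n)^k\ge1-e^{-y}\ge0.63y$. On the other hand,
\[
f(\rho)+\sqrt{\frac{2Vt}n}+\frac{Mkt}{12n}\le(0.01+0.35+0.25)\,y .
\]
Finally, $\Pr(N=l)\ge(np/l)^l(1-p)^n\ge100^{-l}e^{-l/50}>2e^{-6l}$.

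For the second part, $p\le1/(4k)$ gives $V\ge k^2p/2$. Hence $\Delta^2\ge2np$ and $f(\rho)\le V/(kM)$. The claim about the lower tail follows because $Z\ge0$. By Chebyshev's inequality, $N$ has an atom of mass at least $c/\sqrt{np}\ge c/\Delta$. So does $Y$, which proves the last claim.
\end{proof}

Thus, for every $k$ and $n$, the term $Mkt/n$ in Theorem \ref{thm:bern} is optimal up to a universal factor. The same holds for the scale $L$ in Theorem \ref{thm:cum}, from which that term was derived. The rate $1/\Delta$ is optimal, and the condition $kM\varepsilon_n/V\to0$ in Corollary \ref{cor:mdp} cannot be weakened to boundedness.

\subsection{A Counterexample to Quantum Block Averaging}

For functions of independent classical variables, a bound of the form \eqref{eq:hoeff} needs only the condition $\mu\{S:s\in S\}\le k/n$ for single sites $s$. This is the tail bound for read-$k$ families of Gavinsky, Lovett, Saks and Srinivasan \cite{GLSS}. For operators that condition is not enough, even when the subsets can be arranged into partitions as in Hoeffding's argument.

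\begin{proposition}[Failure of Hoeffding's Averaging]\label{prop:counter}
Let $k$ be prime, and place $n=k^2$ qubits in the state $|0\rangle$ on the points of the affine plane $\mathbb F_k^2$. Let $O$ exchange $|0\cdots0\rangle$ and $|1\cdots1\rangle$ and fix every other computational basis vector of $k$ qubits. Let $W$ be the average of $O^{(S)}$ over all lines $S$.

Then $W$ is an average of $k+1$ observables, each distributed as the mean of $k$ independent uniform signs. Nevertheless, its outcome satisfies $\E Z=0$ and
\[
\Pr(Z>1/2)\ge\frac{k-1}{k(k+1)^2}.
\]
\end{proposition}

\begin{proof}
The $m=k(k+1)$ lines split into $k+1$ parallel classes of $k$ disjoint lines. Measuring $O$ in the state $|0\cdots0\rangle$ gives a uniform sign. This proves the first assertion, and also that $\E Z=0$.

Let $|1_S\rangle$ be the basis vector with ones exactly on $S$. Then $W|0\cdots0\rangle=\frac1m\sum_S|1_S\rangle$, so $\E Z^2=1/m$. Now apply $O^{(S')}$ to $|1_S\rangle$. The result has Hamming weight $0$ if $S'=S$, and weight $2k$ if $S'$ is another line parallel to $S$. Each of the remaining $k^2$ lines meets $S$ in one point and leaves $|1_S\rangle$ unchanged. Therefore $\E Z^3=k^2/m^2$. Since $2z^3-z^2\le\mathbf 1_{z>1/2}$ on $[-1,1]$,
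\[
\Pr(Z>1/2)\ge\frac{2k^2}{m^2}-\frac1m=\frac{k-1}{k(k+1)^2}.\qedhere
\]
\end{proof}

If the $k+1$ observables commuted, Jensen's inequality would bound this probability by $e^{-k/8}$. The spread condition on larger sets $A$ is what rules out this behaviour in Theorem \ref{thm:cum}.

\section{Applications}\label{sec:app}

\subsection{Application I: Simultaneous Estimation of Moments}

Let $\cB$ be an observable with $\|\cB\|\le1$, and let $\theta_m(\rho):=\Tr[\cB\rho^m]$ for $m\ge1$. Let $P_m$ be the cyclic shift of the first $m$ copies. Define $U_m$ as the average of $P_m(\cB\otimes\I^{\otimes(n-1)})$ under conjugation by all permutations of the $n$ copies.

By \cite[Propositions 3.15 and 3.16]{CWYZ}, the operators $U_1,\dots,U_n$ are self-adjoint, commute pairwise, and have means $\theta_1,\dots,\theta_n$. Each $U_m$ is a U-statistic of order $m$. Its kernel is the same construction with $n=m$, and so has norm at most $1$. We set $\theta_0:=0$ and $U_0:=0$.

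\begin{lemma}[Cram\'er--Rao Variance of Increments]\label{lem:incr}
For $0\le l<m$ and every state $\rho$,
\[
\Var_\rho\big(\nabla(\theta_m-\theta_l)\big)^{1/2}\le C\big(\sqrt m-\sqrt l\big).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:incr}.
\end{proof}

\begin{theorem}[Simultaneous Estimation]\label{thm:simul}
Let $\varepsilon,\delta\in(0,1)$. One measurement on $n\ge Ck\varepsilon^{-2}\log(e/\delta)$ copies of $\rho$ yields estimates $\hat\theta_1,\dots,\hat\theta_k$ with
\[
\Pr\Big(\max_{m\le k}|\hat\theta_m-\theta_m|>\varepsilon\Big)\le\delta .
\]
\end{theorem}

\begin{proof}
Measure $U_1,\dots,U_k$ jointly, with outcomes $Z_1,\dots,Z_k$, and put $Z_0=0$. Define a grid by $m_0=0$, $m_1=1$ and $m_{i+1}=\lfloor(1+\varepsilon/2)m_i\rfloor+1$. Let $m_q$ be the last grid point not exceeding $k$. Since the grid grows geometrically, $\sum_{i\le q}m_i\le3k/\varepsilon$. For $m_i\le m<m_{i+1}$, set $\hat\theta_m:=Z_{m_i}$.

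We have $|\theta_{l+1}-\theta_l|\le\max_{z\in[0,1]}z^{l-1}(1-z)\le1/l$ for $l\ge1$. Hence $|\theta_m-\theta_{m_i}|\le(m-m_i)/m_i\le\varepsilon/2$ for $m_i\le m<m_{i+1}$. It follows that
\[
\max_{m\le k}|\hat\theta_m-\theta_m|\le\frac\varepsilon2+\sum_{i=1}^q|\xi_i|,\qquad
\xi_i:=(Z_{m_i}-Z_{m_{i-1}})-(\theta_{m_i}-\theta_{m_{i-1}}).
\]
After padding the shorter kernel with identities and symmetrizing, $U_{m_i}-U_{m_{i-1}}$ is a U-statistic of order $m_i$ with $M\le2$. Let $p=\log(e/\delta)$. Integrating the tail bound of Theorem \ref{thm:bern} and using Lemma \ref{lem:incr}, we get
\[
\|\xi_i\|_{L^p}\le C\sqrt{\frac pn}\,\big(\sqrt{m_i}-\sqrt{m_{i-1}}\big)+\frac{Cp\,m_i}n .
\]
The first terms telescope, so Minkowski's inequality gives
\[
\Big\|\sum_i|\xi_i|\Big\|_{L^p}\le C\sqrt{\frac{pk}n}+\frac{Cpk}{\varepsilon n}.
\]
This is at most $\varepsilon/(2e)$ if the constant in the hypothesis is large enough. By Markov's inequality, $\sum_i|\xi_i|>\varepsilon/2$ with probability at most $e^{-p}\le\delta$.
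\end{proof}

\begin{remark}[Comparison with \cite{CWYZ}]
For constant $\delta$, Theorem \ref{thm:simul} removes the factor $\log k$ from \cite[Theorem 1.1]{CWYZ} and matches the lower bound of \cite[Theorem 1.2]{CWYZ}. In that regime, Lemma \ref{lem:var} could replace Theorem \ref{thm:bern} in the proof. The Bernstein inequality provides the factor $\log(1/\delta)$ without repeating the experiment.
\end{remark}

\subsection{Application II: Squared Hilbert--Schmidt Distance}

Let $\rho_0$ be a known state and $f(\rho)=\Tr[(\rho-\rho_0)^2]$. With $\mathbb S$ the swap operator, the kernel is $\mathbb S-\rho_0\otimes\I-\I\otimes\rho_0+\Tr[\rho_0^2]\,\I$. Thus $k=2$, $M\le2$ and $V=4\Var_\rho(\rho-\rho_0)\le4f(\rho)$. By Theorem \ref{thm:bern}, with probability at least $1-2e^{-t}$,
\[
|Z-f(\rho)|\le\sqrt{\frac{8f(\rho)t}n}+\frac{6000\,t}n .
\]
Comparing $Z$ with $\varepsilon^2/2$ therefore distinguishes $\rho=\rho_0$ from $f(\rho)\ge\varepsilon^2$, with error probability $\delta$, from $O(\varepsilon^{-2}\log(2/\delta))$ copies. The same order follows from the variance analysis of \cite{BOW} by repetition and majority vote. Our bound shows that the U-statistic itself attains it, whereas the guarantee from \eqref{eq:dwc} needs $\varepsilon^{-3}$ in place of $\varepsilon^{-2}$.

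\section{Conclusion}

A quantum U-statistic of order $k$ has the cumulant growth of a mean of $n/k$ independent bounded variables, in every dimension and at every state. Its Cram\'er--Rao variance governs both the finite-sample tails and the Gaussian approximation, over a range that is optimal up to universal constants. The argument replaces Hoeffding's averaging, which fails for operators, by a norm estimate based on the spread of the subsets.

We have not optimized the constants. In particular, we do not know whether \eqref{eq:hoeff} holds with Hoeffding's classical exponent $\lfloor n/k\rfloor\varepsilon^2/(2M^2)$. At states with $V=0$ we give tail bounds but do not identify an exact moderate deviation rate.

\appendices

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

Partitions into $q$ blocks, each of size at least two, have exponential generating function $(e^u-1-u)^q/q!$. Therefore
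\[
g(u):=\sum_{p\ge2}\gamma_p\frac{u^p}{p!}=\sum_{q\ge1}\frac{(e^u-1-u)^q}q=-\log(2+u-e^u)\qquad(0\le u\le1),
\]
and
\[
g''(u)=\frac{e^u}{2+u-e^u}+\Big(\frac{e^u-1}{2+u-e^u}\Big)^2 .
\]
Since $e^{1/4}<1.29$, we have $g''(1/4)<1.29/0.96+(0.29/0.96)^2<3/2$.

At most $j^l/l!$ edges of size $l+2$ have a prescribed maximum and minimum. The sum of $\gamma_{|B|}(4j)^{-(|B|-1)}$ over all edges $B$ with these endpoints is thus at most
\[
\sum_{l\ge0}\frac{j^l}{l!}\,\gamma_{l+2}\,(4j)^{-l-1}=\frac{g''(1/4)}{4j}\le\frac3{8j}.
\]
The numbers $a_i$ depend only on the map $\alpha:[m]\to[j]$ giving the maxima of the edges. The numbers $b_i$ depend only on the map $\beta$ giving the minima. Each vector $(a_1,\dots,a_j)$ of nonnegative integers with sum $m$ comes from $m!/\prod_ia_i!$ maps $\alpha$. Summing over all pairs of maps, we obtain
\[
\sum_{\alpha,\beta}\prod_i\sqrt{a_i!\,b_i!}\le\frac12\sum_{\alpha,\beta}\Big(\prod_ia_i!+\prod_ib_i!\Big)=j^m\,m!\binom{m+j-1}m .
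\]
Consequently,
\[
\sum_G\mathrm{wt}(G)(4j)^{-\ell(G)}\le\sum_{m\ge0}\binom{m+j-1}m\Big(\frac38\Big)^m=\Big(\frac85\Big)^j .
\]
This proves the lemma.\hfill$\square$

\section{Proof of Lemma \ref{lem:incr}}\label{app:incr}

The standard deviation is a seminorm on observables, and $\nabla\theta_1=\cB$ has standard deviation at most $1$. It therefore suffices to prove that $X:=\nabla(\theta_{m+1}-\theta_m)$ satisfies $\Var_\rho(X)\le C/m$ for $m\ge1$.

Work in an eigenbasis of $\rho$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $h(z):=z^{m+1}-z^m$. From $\nabla\theta_m=\sum_{i=0}^{m-1}\rho^i\cB\rho^{m-1-i}$ we get
\[
X_{xy}=\cB_{xy}\,\frac{h(\lambda_x)-h(\lambda_y)}{\lambda_x-\lambda_y},
\]
where the quotient means $h'(\lambda_x)$ if $\lambda_x=\lambda_y$. On $[0,1]$ we have $-1/m\le h\le0$ and $h'(z)=z^m-mz^{m-1}(1-z)$.

Suppose that $(x,y)\ne(1,1)$. Then one of $\lambda_x,\lambda_y$ is at most $1/2$. If the other exceeds $3/4$, the quotient is at most $4/m$ in absolute value. Otherwise it is at most $\max_{[0,3/4]}|h'|\le m(3/4)^{m-1}\le C/m$. Hence $X':=X-X_{11}|1\rangle\langle1|$ satisfies
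\[
\Var_\rho(X')\le\sum_{x,y}\lambda_x|X'_{xy}|^2\le\frac C{m^2}\Tr[\rho\cB^2]\le\frac C{m^2}.
\]
The remaining term $X_{11}|1\rangle\langle1|$ has variance at most
\[
(1-\lambda_1)h'(\lambda_1)^2\le\max_{z\in[0,1]}\big\{(1-z)z^{2m}+m^2(1-z)^3z^{2m-2}\big\}\le\frac Cm .
\]
Adding the two standard deviations completes the proof.\hfill$\square$

\end{document}
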